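# Optimal Rates for Pure ε-Differentially Private Convex Optimization with Public Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic convex optimization (SCO) under pure $\varepsilon$-differential privacy (DP) when every point at which a gradient is evaluated is published. For nonsmooth losses, the known optimal pure-DP algorithms keep these points secret. Noisy gradient descent can publish them, but its privacy error is $\sqrt{d/(n\varepsilon)}$ instead of $d/(n\varepsilon)$.

We show that the iterates need not be secret. A clipped-gradient method with correlated noise publishes its whole trajectory and attains the minimax rate up to logarithmic factors, for Lipschitz and for heavy-tailed losses. It uses $n$ gradients, runs in worst-case polynomial time, and is private for arbitrary losses.

Two nearly tight lower bounds mark the limits of this result. First, no method that privatizes each round separately beats $\sqrt{d/(n\varepsilon)}$ by more than a logarithmic factor when $d\le n\varepsilon\le d^2$. Second, the result fails if gradients are replaced by separating hyperplanes. Convex feasibility with margin $\alpha$ in high dimension requires $\Theta(d/(\alpha^2\varepsilon))$ records with public queries, whereas $\widetilde O(d/(\alpha\varepsilon))$ suffice with secret queries.

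## 1 Introduction

In *stochastic convex optimization*, we receive i.i.d. records $z_1,\dots,z_n\sim P$. We want to minimize $F(w)=\mathbb E_{z\sim P}f(w,z)$ over a compact convex set $\mathcal W\subset\mathbb R^d$ of diameter $D$. The *excess risk* of $w$ is $F(w)-F^*$, where $F^*=\min_{\mathcal W}F$.

Let $G_j^j$ bound the $j$-th moment of the gradients. Lowy [Low26] showed that, with $k\ge2$ bounded moments, the optimal excess risk under pure $\varepsilon$-DP is

$$G_kD\Big(\frac{d}{n\varepsilon}\Big)^{1-1/k}+\frac{G_2D}{\sqrt n}\tag{1}$$

up to logarithmic factors. The Lipschitz case corresponds to $k=\infty$.

**The public-iterate gap.** Under relaxed privacy notions, noisy gradient descent attains the optimal Lipschitz rate and protects its entire trajectory. This property is essential in federated learning, where the current model must be sent to the data holders before they can compute a gradient.

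Under pure DP, gradient methods are regarded as suboptimal because advanced composition is unavailable [LWMW25, Low26]. For this reason, [Low26] replaces gradient clipping by accurate minimization of Lipschitz extensions. That computation evaluates the losses at data-dependent points that must stay secret. The other optimal pure-DP algorithms for nonsmooth losses do the same [BST14, ALD21, LWMW25].

> **Question 1.** Can a gradient method attain (1) under pure DP while publishing all of its iterates?

**Contribution 1: Optimal excess risk with public iterates (up to logarithms).** We give a clipped-gradient method whose whole transcript is $\varepsilon$-DP. With probability $1-\delta$, its excess risk is

$$O\bigg(G_kD\Big(\frac{(d+\log(n/\delta))\log^2n}{n\varepsilon}\Big)^{1-1/k}+G_2D\sqrt{\frac{\log(1/\delta)}{n}}\bigg).\tag{2}$$

No smoothness is assumed. Only the population risk has to be convex, and the moments only have to be bounded at each fixed $w$.

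Up to logarithmic factors in $n$, this also answers the first two open questions of [Low26]. The parameters $d$ and $\log(1/\delta)$ enter additively, and the running time is polynomial on every input. For constant $\delta$, the secret-iterate bound of [Low26] is smaller than (2) by a polylogarithmic factor.

> **Question 2.** When does the lack of advanced composition actually limit a pure-DP optimizer?

**Contribution 2: Round-by-round privatization is polynomially suboptimal.** Our method carries $O(\log n)$ secret vectors between rounds. Consider instead any method that privatizes the gradients of each round separately and adds up the privacy costs. We prove that its excess risk is $\widetilde\Omega(GD\sqrt{d/(n\varepsilon)})$ on $G$-Lipschitz losses when $d\le n\varepsilon\le d^2$. This holds for arbitrary per-round mechanisms, arbitrary post-processing and any number of rounds. For this class and every $k>2$, it proves the suboptimality asserted in [Low26].

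**Contribution 3: A convex problem for which secret queries are necessary.** In convex feasibility, the oracle returns a separating hyperplane instead of a gradient. We prove that public queries then raise the sample complexity by a polynomial factor, for every algorithm that makes at most $e^d$ queries. So (2) cannot be deduced from a general composition theorem.

| Result | Query points | Privacy term |
|---|---|---|
| [BST14, ALD21, LWMW25, Low26] | secret | $d/(n\varepsilon)$ |
| Gradient descent with Laplace noise | public | $\sqrt{d/(n\varepsilon)}$ |
| Our upper bound (Theorem 3.1) | public | $d/(n\varepsilon)$ |
| Every round-by-round method (Theorem 4.2) | public | at least $\sqrt{d/(n\varepsilon)}$ |

*Table 1. Pure-DP SCO with nonsmooth Lipschitz losses, for $G=D=1$ and $d\le n\varepsilon\le d^2$. Logarithmic factors are omitted.*

### 1.1 Challenges and Techniques

**Challenge 1: Gradients react to reused noise.** Tree aggregation releases all prefix sums of the gradients under pure DP with error $\widetilde O(d/\varepsilon)$. For fixed linear losses, this error merely adds to the regret. For convex losses, later gradients depend on noise that is still in use, and the usual analysis gives only $\sqrt{d/(n\varepsilon)}$. We evaluate each gradient at the running average of the learner's plays. The gradients then see the past through a single vector in $\mathbb R^d$.

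**Challenge 2: Exploiting this limited view without smoothness.** We design the noise so that every noise update preserves one fixed Gibbs measure. The averaging step and the gradient step are both shears, so they preserve volume however irregular the gradient map is. A change of variables then bounds an exponential moment of the regret by a ratio of two volumes. Over $T$ rounds, the logarithm of this ratio is only $O(d\log T)$.

**Challenge 3: Reconciling invariance with pure DP.** Exact invariance calls for Gaussian noise and for exact sampling from a density that depends on $\mathcal W$. We give the noise exponential tails outside a ball that it almost never leaves. We also arrange for the sampling step to read only published values, so sampling error cannot affect privacy.

**Lower bound techniques.** We simulate a round-by-round method by a communication protocol of low information cost, and show that such a protocol cannot add many independent vectors. For feasibility, we force the queries to include many robustly independent vectors near the kernel of a hidden matrix. This reveals more than group privacy allows.

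### 1.2 Preliminaries

Norms are Euclidean, $\mathbb B(R)$ is the ball of radius $R$ about the origin, and $\Pi$ is projection onto $\mathcal W$. After a translation, $0\in\mathcal W$. Let $\mathrm{clip}_C$ denote projection onto $\mathbb B(C)$. The symbol $\lesssim$ hides absolute constants. Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/5)$ and $n\ge2$.

**Assumption 1.1.** $F$ is convex on $\mathcal W$. The oracle returns a jointly measurable vector $\nabla f(w,z)$ such that, for every $w\in\mathcal W$,

$$\mathbb E\,\nabla f(w,z)\in\partial F(w),\qquad \mathbb E\|\nabla f(w,z)\|^j\le G_j^j\quad\text{for }j\in\{2,k\}.$$

The numbers $k\ge2$, $G_2$ and $G_k$ are public.

The convexity and moment conditions are weaker than in [Low26], where every loss is convex and the supremum over $w$ is inside the expectation. We count real arithmetic and sampling from explicit one-dimensional densities as unit operations.

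**Definition 1.2.** An algorithm $\mathcal A$ is *$\varepsilon$-DP* if $\Pr(\mathcal A(Z)\in E)\le e^\varepsilon\Pr(\mathcal A(Z')\in E)$ for all events $E$ and all datasets $Z,Z'$ that differ in one record. An oracle algorithm is *$\varepsilon$-DP with public queries* if the list consisting of all its query points and its output is $\varepsilon$-DP.

## 2 Algorithmic Building Blocks

### 2.1 Reduction from SCO to Regret

A *stream* is a fixed sequence of measurable maps $\phi_1,\dots,\phi_T:\mathcal W\to\mathbb B(C)$. Two streams are *$\Delta$-close* if

$$\sum_{t=1}^T\|\phi_t(w_t)-\phi'_t(w_t)\|\le\Delta\qquad\text{for all }w_1,\dots,w_T\in\mathcal W.$$

For example, neighboring datasets give $2C$-close streams $\phi_t=\mathrm{clip}_C\nabla f(\cdot,z_t)$.

We use the anytime online-to-batch conversion of [Cut19] with a small offset $u_0$. The offset will be random, so that the initial state has a density.

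**Lemma 2.1.** Let $v_1,\dots,v_T,w^*\in\mathcal W$ and $\|u_0\|\le D/T$. Put $w_t=\Pi\big((u_0+v_1+\dots+v_t)/t\big)$. If $h_t\in\partial F(w_t)$ and $\|h_t\|\le G$ for all $t$, then for every $t\le T$,

$$t\,\big(F(w_t)-F(w^*)\big)\le\sum_{s\le t}\langle h_s,v_s-w^*\rangle+2GD.$$

### 2.2 Noise and Resampling

Given $T,\Delta,\varepsilon,\delta$ and a gradient scale $G$, set

$$L=\lfloor\log_2T\rfloor+2,\quad \bar d=d+\log\frac T\delta,\quad \sigma=\frac{8L\Delta\sqrt{\bar d}}{\varepsilon},\quad \tau=\frac{\sigma D}{\sqrt{\bar d}},\quad \lambda=\frac{G\sqrt T}{D}+\frac{\sigma^2}{\tau}.\tag{3}$$

Let $b=4\sqrt{\bar d}$. Define $H(s)=s^2/2$ for $s\le b$ and $H(s)=bs-b^2/2$ for $s>b$. Our noise has density $p(x)\propto\exp(-H(\|x\|/\sigma))$ on $\mathbb R^d$.

**Lemma 2.2.** The function $\log p$ is $(b/\sigma)$-Lipschitz, and $p$ is within total variation distance $e^{-4\bar d}$ of $N(0,\sigma^2I)$.

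Next define

$$\Psi(r)=\max_{w\in\mathcal W}\Big\{\langle r,w\rangle-\frac\lambda2\|w\|^2\Big\}.$$

This function is convex, and its gradient $\nabla\Psi(r)=\Pi(r/\lambda)$ is $(1/\lambda)$-Lipschitz. Since $0\in\mathcal W$,

$$0\le\Psi(r)\le D\|r\|,\qquad \Psi(r)\ge\langle r,w\rangle-\lambda D^2/2\quad\text{for all }w\in\mathcal W.\tag{4}$$

For $y\in\mathbb R^d$, let $\nu_y$ be the distribution with density

$$\nu_y(r)\propto\exp\big(-\Psi(r)/\tau-\|r-y\|^2/\sigma^2\big).$$

**Lemma 2.3.** Given $y$, one can sample $\nu_y$ to total variation error $\delta/(4T)$ in a fixed number $d^2\,\mathrm{polylog}(T/\delta)$ of steps. Each step uses $O(1)$ projections and $O(d)$ other operations.

### 2.3 A Private Learner for Streams

The algorithm keeps $L$ secret registers $q_1,\dots,q_L\in\mathbb R^d$. All vectors $\xi_{t,j}$ are independent draws from $p$.

> **Algorithm 1: Gibbs-FTRL**
>
> Draw independently $u_0$ uniform on $\mathbb B(D/T)$, $S_0$ uniform on $\mathbb B(C)$, and $q_1,\dots,q_L\sim N(0,\sigma^2I)$. Set $r_0=S_0-\sum_jq_j$. Publish $u_0$ and $r_0$.
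>
> For $t=1,\dots,T$:
>
> 1. Set $v_t=\Pi(r_{t-1}/\lambda)$, $\ u_t=u_{t-1}+v_t$ and $w_t=\Pi(u_t/t)$.
> 2. Query $g_t=\phi_t(w_t)$ and set $x_t=r_{t-1}-g_t$.
> 3. Publish $y_t=x_t+(q_1+\xi_{t,0})/2$.
> 4. Publish $r_t\sim\nu_{y_t}$, drawn with the sampler of Lemma 2.3.
> 5. Set $q_1\leftarrow q_1+x_t-r_t$.
> 6. For each $j\ge1$ such that $2^{j-1}$ divides $t$, in increasing order, *re-split* registers $j$ and $j+1$:
> $$(q_j,q_{j+1})\leftarrow\Big(\frac{q_j+q_{j+1}}2+\frac{\xi_{t,j}}{\sqrt2},\ \frac{q_j+q_{j+1}}2-\frac{\xi_{t,j}}{\sqrt2}\Big).$$
>
> Return $w_T$.

Every query $w_t$ is a function of values already published. Steps 4–6 move mass between the learner and the registers without changing the total. Hence, at the end of round $t$,

$$S_t:=r_t+\sum_jq_j=S_0-\sum_{s\le t}g_s.\tag{5}$$

Thus $-r_t$ is a noisy prefix sum of the gradients, and $v_t$ is the play of follow-the-regularized-leader (FTRL).

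**Proposition 2.4 (Privacy).** For two $\Delta$-close streams, the probabilities of any event about the published values differ by a factor of at most $e^\varepsilon$.

**Proposition 2.5 (Regret).** Fix a stream and $w^*\in\mathcal W$. With probability at least $1-\delta$, for all $t\le T$,

$$\sum_{s\le t}\langle g_s,v_s-w^*\rangle\le\frac{GD\sqrt T}2+\frac1{2\lambda}\sum_{s\le t}\|g_s\|^2+2CD+\frac{64L^2\bar d\,\Delta D}{\varepsilon}.$$

The cost of privacy is additive, although each $g_t$ may be an arbitrary bounded function of $w_t$.

## 3 Optimal Pure-DP Heavy-Tailed SCO with Public Iterates

Run Algorithm 1 with

$$T=n,\qquad \phi_t=\mathrm{clip}_C\nabla f(\cdot,z_t),\qquad G=G_2,\qquad \Delta=2C,\qquad C=G_k\Big(\frac{n\varepsilon}{L^2\bar d}\Big)^{1/k}.$$

**Theorem 3.1 (Main theorem).** This algorithm is $\varepsilon$-DP with public queries, for arbitrary losses. On every input, it evaluates $n$ gradients and computes $nd^2\,\mathrm{polylog}(n/\delta)$ projections. Under Assumption 1.1, with probability at least $1-3\delta$, simultaneously for all $t\le n$,

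$$F(w_t)-F^*\lesssim\frac nt\bigg[G_kD\Big(\frac{(d+\log(n/\delta))\log^2n}{n\varepsilon}\Big)^{1-1/k}+G_2D\sqrt{\frac{\log(1/\delta)}n}\bigg].$$

Taking $t=n$ and rescaling $\delta$ gives (2). For $G$-Lipschitz losses one takes $C=G$. There is then no clipping bias, and the exponent $1-1/k$ becomes $1$.

For the class defined by the $k$-th moment bound, [Low26, Theorem 4.1] gives a lower bound at confidence $1-\delta$ of order

$$G_kD\min\bigg\{1,\ \Big(\frac{d+\log(1/\delta)}{n\varepsilon}\Big)^{1-1/k}+\sqrt{\frac{\log(1/\delta)}n}\bigg\}.$$

It applies to all $\varepsilon$-DP algorithms, including those with secret queries. Publishing the iterates therefore costs at most a factor $\mathrm{polylog}(n)$.

**Proof overview.** Once the dataset is fixed, the maps $\phi_t$ form a stream, so Propositions 2.4 and 2.5 apply. The record $z_t$ is independent of $(v_t,w_t)$. Hence $g_t$ is a subgradient of $F$ up to a clipping bias and a martingale difference. Lemma 2.1 turns the regret bound into a risk bound.

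### 3.1 Empirical risk and repeated participation

Proposition 2.4 depends only on the total influence of a record, so a record may take part in every round.

**Corollary 3.2.** Let the losses be convex with oracle subgradients of norm at most $G$, and let $\widehat F=\frac1n\sum_if(\cdot,z_i)$. Run Algorithm 1 for $T$ rounds on full-batch gradients, with $C=G$ and $\Delta=2GT/n$. It is $\varepsilon$-DP with public queries, and with probability at least $1-\delta$,

$$\widehat F(w_T)-\min_{\mathcal W}\widehat F\lesssim GD\Big(\frac1{\sqrt T}+\frac{(d+\log(T/\delta))\log^2(2T)}{n\varepsilon}\Big).$$

## 4 Lower Bounds

### 4.1 Round-by-round methods

**Definition 4.1.** A *round-by-round method* runs for any finite number of rounds. In round $t$, it uses the earlier messages and a random seed to choose a point $w_t\in\mathcal W$, budgets $\varepsilon_{t,1},\dots,\varepsilon_{t,n}$ and a mechanism $M_t$. It receives the message

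$$M_t\big((f(w_t,z_i),\nabla f(w_t,z_i))_{i\le n}\big).$$

The mechanism uses fresh randomness and is $\varepsilon_{t,i}$-DP in its $i$-th argument. The budgets always satisfy $\sum_t\varepsilon_{t,i}\le\varepsilon$ for each $i$. The output is a function of the messages and the seed.

The definition allows disjoint batches, amplification by subsampling and nonlinear private mean estimators. It also allows any update rule, including momentum and cutting planes.

**Theorem 4.2.** Let $d\ge100$ and $\mathcal W=\mathbb B(D/2)$. For every round-by-round method, there is a distribution on convex $G$-Lipschitz losses on which its output $\widehat w$ satisfies

$$\mathbb E F(\widehat w)-F^*\gtrsim GD\min\bigg\{1,\ \sqrt{\frac{d}{n\varepsilon\log d}},\ \frac{d^{3/2}}{n\varepsilon\log d}\bigg\}.$$

The middle term is tight up to the logarithm. Indeed, SGD with isotropic Laplace noise on $T$ disjoint batches has risk $O\big(GD(1+dT/(n\varepsilon))/\sqrt T\big)$, and one can take $T\asymp n\varepsilon/d$.

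For example, let $\varepsilon=1$ and $n=d^2$. Round-by-round methods then have risk $\widetilde\Omega(GD\,n^{-1/4})$, while Algorithm 1 has risk $\widetilde O(GD\,n^{-1/2})$.

### 4.2 Separation oracles

In *$\alpha$-feasibility*, each record is a closed convex set $K_i\subseteq\mathbb R^d$ with a separation oracle. A query $w\in\mathbb B(1)$ returns one answer per record. The answer is $0$ if $w\in K_i$. Otherwise it is a unit vector $s$ with $\langle s,w-x\rangle\ge0$ for all $x\in K_i$.

Privacy is required on all datasets. Whenever the sets contain a common ball of radius $\alpha$ inside $\mathbb B(1)$, the output must be a point of $\mathbb B(1)$ that lies in at least half of them, with probability at least $2/3$.

**Theorem 4.3.** There is an absolute constant $c_1$ such that the following hold for $\alpha\le1/7200$ and $d\ge c_1\alpha^{-4}$.

1. Every algorithm for $\alpha$-feasibility that is $\varepsilon$-DP with public queries and makes at most $e^d$ queries, counting its output, needs $n\gtrsim d/(\alpha^2\varepsilon)$.
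2. With public queries, $O(d/(\alpha^2\varepsilon))$ records and $O(\alpha^{-2})$ queries suffice.
3. If only the output must be $\varepsilon$-DP, then $\widetilde O(d/(\alpha\varepsilon))$ records and $O(\alpha^{-2})$ queries suffice.

Part 1 places no restriction on secret memory or computation.

## 5 Conclusion

Under pure DP, convex minimization can be carried out with public iterates at the optimal rate, up to logarithms, even for nonsmooth and heavy-tailed losses. Privatizing each round separately cannot achieve this. With separation oracles in place of gradients, public queries have a polynomial cost.

Three questions remain open:

1. Is any logarithmic overhead necessary for public iterates?
2. What is the optimal rate with public queries for nonsmooth convex-concave saddle-point problems?
3. Can the resampling step be replaced by a constant number of projections?

# Appendix

## A Additional Discussion of Related Work

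**Optimal pure-DP optimization.** Near-optimal rates for Lipschitz losses are obtained by the exponential mechanism [BST14], by localized output perturbation [ALD21], and by purifying the output of noisy SGD [LWMW25]. Heavy tails are treated in [ALT24, LR25] under concentrated DP and in [Low26] under pure DP. None of these pure-DP guarantees covers the query points. Purification pays for the dimension of the released object, and a whole trajectory has dimension $Td$.

**Correlated noise.** Tree aggregation is due to [DNPR10, CSS11] and was combined with FTRL in [ST13, KMS+21]. Agarwal and Singh [AS17] showed that its cost is additive for oblivious linear losses.

The closest algorithm to ours is that of Zhang, Tran and Cutkosky [ZTC22], which combines anytime averaging with a tree over gradient differences. It has private iterates and near-optimal rates for uniformly smooth Lipschitz losses, and the approach also works with Laplace-type noise. Its sensitivity grows with the smoothness constant.

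An advantage of correlated over independent Gaussian noise for linear regression is proved in [CDP+23]. The separation given by Theorems 3.1 and 4.2 is in the minimax rate and covers arbitrary per-round mechanisms.

**Sources of our tools.** Identity (7) below is a discrete form of Jarzynski's equality [Jar97]. The idea that a process with bounded memory can gain little from thermal noise goes back to [Lan61]. Re-splitting follows momentum-conserving thermostats [Lowe99], and steps 3–4 adapt the proximal sampler [LST21]. Huber-shaped noise has been used for privacy in [G+22].

**Lower bounds.** Menart and Nikolov [MN25] bound the number of calls to private and information-limited oracles. Theorem 4.2 bounds the number of records and allows arbitrarily many calls. Its proof uses the max-of-linear functions of [NY83], information arguments from distributed estimation [ZDJW13], and a threshold search for a maximum in the spirit of [APS81]. The instance in Theorem 4.3 adapts constructions used for memory lower bounds [MSSV22, BZJ23].

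## B Deferred Proofs for Section 2

### B.1 Proofs of Lemmas 2.1–2.3

*Proof of Lemma 2.1.* The average of $v_1,\dots,v_t$ lies in $\mathcal W$, and projection is nonexpansive. Hence $\|tw_t-\sum_{s\le t}v_s\|\le D/T$. It follows that $tw_t-(t-1)w_{t-1}=v_t+e_t$ with $\|e_t\|\le2D/T$.

Put $E_t=F(w_t)-F(w^*)$. Convexity gives

$$tE_t-(t-1)E_{t-1}\le\langle h_t,w_t-w^*\rangle+(t-1)\langle h_t,w_t-w_{t-1}\rangle=\langle h_t,v_t+e_t-w^*\rangle.$$

Summing proves the claim. ∎

*Proof of Lemma 2.2.* The first claim holds because $0\le H'\le b$. For the second, rescale to $\sigma=1$. We have $e^{-H(\|x\|)}\ge e^{-\|x\|^2/2}$, with equality on $\mathbb B(b)$. So the total variation distance is at most

$$(2\pi)^{-d/2}\int_{\|x\|>b}e^{-H(\|x\|)}\,dx.$$

For $\|x\|>b$, we have $H(\|x\|)\ge b^2/4+b\|x\|/4\ge b^2/4+\|x\|_1$, because $b\ge4\sqrt d$. Since $\int e^{-\|x\|_1}dx=2^d\le(2\pi)^{d/2}$, the distance is at most $e^{-b^2/4}=e^{-4\bar d}$. ∎

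*Proof of Lemma 2.3.* The potential of $\nu_y$ is $(2/\sigma^2)$-strongly convex. It is $(3/\sigma^2)$-smooth because $\lambda\tau\ge\sigma^2$. One projection gives its value and its gradient.

Its minimizer is explicit. Let $\beta=\sigma^2/(2\tau)$, $v=\Pi(y/(\lambda+\beta))$ and $r^\star=y-\beta v$. Then $r^\star-\lambda v$ is in the normal cone of $\mathcal W$ at $v$, so $\nabla\Psi(r^\star)=v$. Hence the gradient of the potential vanishes at $r^\star$.

We now use [DCWY19, Table 2]. For a $C^1$, $M$-smooth, strongly convex potential with bounded condition number and minimizer $r^\star$, the Metropolis-adjusted Langevin algorithm started from $N(r^\star,I/M)$ reaches total variation error $\zeta$ in $d^2\,\mathrm{polylog}(1/\zeta)$ steps. ∎

### B.2 Proof of Proposition 2.4

Condition on the initial state, which does not depend on the stream. Let $\mathsf K(dr\mid y)$ be the law of the sampler in step 4. Write $\omega=(\xi_{t,j})_{j\ge1}$ for the re-splitting noise.

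Given $\omega$ and the published values, step 3 determines

$$\xi_{t,0}(\omega)=2(y_t-r_{t-1}+g_t)-q_1,$$

where $q_1$ is the content of the first register at the start of round $t$. With respect to the measure $\prod_t dy_t\,\mathsf K(dr_t\mid y_t)$, the published sequence $(y_t,r_t)_{t\le T}$ therefore has density

$$\int\prod_t\Big[2^d\,p(\xi_{t,0}(\omega))\prod_{j\ge1}p(\xi_{t,j})\Big]\,d\omega.\tag{6}$$

Fix a published sequence. This fixes every $w_t$, and hence the vectors $g_t=\phi_t(w_t)$ and $g'_t=\phi'_t(w_t)$. They satisfy $\sum_t\|g_t-g'_t\|\le\Delta$. With all $r_t$ held fixed, steps 2, 3, 5 and 6 express $(y_t)$ as an affine function of $(g,\xi)$.

**Claim.** There is a vector $\theta=(\theta_{t,j})$, depending only on $g-g'$, such that $(g',\xi+\theta)$ and $(g,\xi)$ give the same $(y_t)$ for every $\xi$, and $\sum_{t,j}\|\theta_{t,j}\|\le2L\Delta$.

By linearity, it suffices to treat a single round $s$ with $g'_s=g_s-a$, and to use shifts of total norm at most $2L\|a\|$.

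Shift $\xi_{s,0}$ by $-2a$. Then $y_s$ is unchanged, and after step 5 the two runs differ only by an excess $a$ in register 1.

From then on, whenever a re-split of $(q_j,q_{j+1})$ involves the register holding the excess, shift its noise by $-a/\sqrt2$. After this re-split, the runs agree in register $j$ and the entire excess is in register $j+1$. Registers 1 and 2 are re-split in every round. So the runs agree in register 1 at the start of every round, and no later $y_t$ changes.

Each level $j$ is charged at most twice. Its first charge occurs in a round $t$ divisible by $2^{j-1}$. If $2^j$ divides $t$, the excess moves to register $j+2$ in the same round. Otherwise the next charge occurs in round $t+2^{j-1}$, if that round exists. That round is divisible by $2^j$, so the excess then moves to register $j+2$.

There are $L-1$ levels, so the total shift is at most $(2+\sqrt2(L-1))\|a\|\le2L\|a\|$. This proves the claim.

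In the integral (6) for $\phi'$, translate $\omega$ by the corresponding part of $\theta$. By the claim, each argument of $p$ then differs from its counterpart for $\phi$ by $\theta_{t,j}$. By Lemma 2.2, the two integrands differ by a factor of at most $\exp(2L\Delta b/\sigma)=e^\varepsilon$. ∎

### B.3 Proof of Proposition 2.5

**Step 1: Pass to an ideal run.** Replace each $\xi_{t,j}$ by a draw from $N(0,\sigma^2I)$, and sample $\nu_{y_t}$ exactly. There are at most $3T$ noise vectors. By Lemmas 2.2 and 2.3, the law of the run changes in total variation by at most $3Te^{-4\bar d}+\delta/4\le\delta/2$. It suffices to prove the bound for the ideal run with probability $1-\delta/2$.

**Step 2: An exact identity.** The state $X=(u,r,q_1,\dots,q_L)$ at the end of each round forms a Markov chain. Let $\gamma=N(0,\sigma^2I)$, and define the $\sigma$-finite measure

$$\pi(dX)=e^{-\Psi(r)/\tau}\,du\,dr\prod_{j=1}^L\gamma(dq_j).$$

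Put $\Lambda_t=\Psi(r_{t-1}-g_t)-\Psi(r_{t-1})$. We claim that for every measurable $\psi\ge0$,

$$\int\mathbb E\Big[e^{-(\Lambda_1+\dots+\Lambda_t)/\tau}\,\psi(X_t)\ \Big|\ X_0=X\Big]\,\pi(dX)=\int\psi\,d\pi.\tag{7}$$

By the Markov property and Tonelli's theorem, it is enough to check that each part of a round maps $\pi$ to $\pi$. The weight $e^{-\Lambda_t/\tau}$ is attached to the gradient step.

*Averaging (step 1).* For fixed $r$, this translates $u$, so it preserves $\pi$.

*Gradient (step 2).* For fixed $u$, the vector $g=\phi_t(\Pi(u/t))$ is constant. For any measurable $\chi\ge0$,

$$\int e^{-\Psi(r)/\tau}\,e^{-(\Psi(r-g)-\Psi(r))/\tau}\,\chi(r-g)\,dr=\int e^{-\Psi(x)/\tau}\chi(x)\,dx.$$

So the weighted map $r\mapsto x=r-g$ preserves $\pi$.

*Resampling (steps 3–5).* Adjoin the fresh Gaussian $\xi=\xi_{t,0}$. Change variables linearly from $(x,q_1,\xi)$ to $(x,s,y)$, where $s=x+q_1$ and $y=x+(q_1+\xi)/2$. The parallelogram law gives

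$$\|q_1\|^2+\|\xi\|^2=2\|x-y\|^2+2\|s-y\|^2.$$

The joint density is therefore a constant multiple of

$$\exp\big(-\Psi(x)/\tau-\|x-y\|^2/\sigma^2\big)\cdot\exp\big(-\|s-y\|^2/\sigma^2\big).$$

For fixed $(s,y)$, this is proportional to $\nu_y(x)$. Steps 4–5 keep $(s,y)$ and replace $x$ by a fresh draw from $\nu_y$. They thus preserve the joint measure, and hence its marginal $\pi$.

*Re-splitting (step 6).* Under $\gamma\otimes\gamma$, the vector $(q_j-q_{j+1})/2$ has law $N(0,\sigma^2I/2)$ and is independent of $q_j+q_{j+1}$. A re-split redraws it from this law.

This proves (7).

**Step 3: Compare volumes.** Write $S=r+\sum_jq_j$. By (5), every state $X_t$ of the run lies in

$$\Omega=\{\|u\|\le(T+1)D,\ \ \|S\|\le(T+1)C\}.$$

Define

$$V_0=\mathrm{vol}\,\mathbb B(D/T)\cdot\mathrm{vol}\,\mathbb B(C),\qquad V_1=\mathrm{vol}\,\mathbb B((T+1)D)\cdot\mathrm{vol}\,\mathbb B((T+1)C).$$

Then $V_1/V_0\le(T+1)^{3d}$. The law $P_0$ of $X_0$ satisfies $e^{-\Psi(r)/\tau}P_0(dX)\le\pi(dX)/V_0$.

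Take $\psi=e^{\langle S,w^*\rangle/\tau}\mathbf 1_\Omega$. By (4), $e^{(\langle r,w^*\rangle-\Psi(r))/\tau}\le e^{\lambda D^2/(2\tau)}$. Integrating first over $(u,r)$ and then over the registers gives

$$\int\psi\,d\pi\le V_1\exp\Big(\frac{\lambda D^2}{2\tau}+\frac{L\sigma^2D^2}{2\tau^2}\Big)=V_1\exp\Big(\frac{\lambda D^2}{2\tau}+\frac{L\bar d}2\Big).$$

Let $Y_t=\langle S_t,w^*\rangle-\sum_{s\le t}\Lambda_s-\Psi(r_0)$. Identity (7) now yields

$$\mathbb E\,e^{Y_t/\tau}\le(T+1)^{3d}\exp\Big(\frac{\lambda D^2}{2\tau}+\frac{L\bar d}2\Big).$$

We have $3d\log(T+1)+\log(4T/\delta)\le4L\bar d$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$,

$$Y_t\le\frac{\lambda D^2}2+\frac92\tau L\bar d\qquad\text{for all }t\le T.\tag{8}$$

**Step 4: Read off the regret.** Smoothness of $\Psi$ gives $\Lambda_s\le-\langle g_s,v_s\rangle+\|g_s\|^2/(2\lambda)$. Combining this with (5),

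$$\sum_{s\le t}\langle g_s,v_s-w^*\rangle\le Y_t+\frac1{2\lambda}\sum_{s\le t}\|g_s\|^2+CD+\Psi(r_0).$$

By Gaussian concentration, with probability at least $1-\delta/4$ the initial registers satisfy

$$\Big\|\sum_jq_j\Big\|\le\sigma\sqrt L\big(\sqrt d+\sqrt{2\log(4/\delta)}\big)\le3\sigma\sqrt{L\bar d}.$$

In that case, (4) gives $\Psi(r_0)\le CD+3\tau L\bar d$.

Finally, (3) gives $\lambda D^2=GD\sqrt T+\tau\bar d$. Together with (8), the terms containing $\tau$ sum to at most $8\tau L\bar d=64L^2\bar d\,\Delta D/\varepsilon$. ∎

## C Deferred Proofs for Section 3

*Proof of Theorem 3.1.* Neighboring datasets give $2C$-close streams, so privacy follows from Proposition 2.4. The operation count follows from Lemma 2.3.

Let $h(w)=\mathbb E\nabla f(w,z)$. Since $\|h(w)\|\le G_2$, the function $F$ is Lipschitz and has a minimizer $w^*$. Put $h_t=h(w_t)$ and $\ell=\log(1/\delta)$. Let $\mathbb E_t$ denote expectation given everything that happens before $z_t$ is read. The points $v_t,w_t$ are then fixed, while $z_t$ still has law $P$. Hence

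$$\|\mathbb E_tg_t-h_t\|\le\mathbb E_t\big(\|\nabla f(w_t,z_t)\|-C\big)_+\le\frac{G_k^k}{C^{k-1}},\qquad \mathbb E_t\|g_t\|^2\le G_2^2.$$

We use three events, each of probability at least $1-\delta$.

*Martingale term.* The martingale differences $\langle\mathbb E_sg_s-g_s,v_s-w^*\rangle$ are bounded by $2CD$ and have conditional variance at most $G_2^2D^2$. Freedman's maximal inequality [Fre75] gives

$$\max_{t\le n}\sum_{s\le t}\langle\mathbb E_sg_s-g_s,v_s-w^*\rangle\le G_2D\sqrt{2n\ell}+2CD\ell.$$

*Squared norms.* Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(\sum_s\|g_s\|^2/C^2)\le\exp(2nG_2^2/C^2)$. Markov's inequality gives $\sum_s\|g_s\|^2\le2nG_2^2+C^2\ell$. Since $\lambda\ge\max\{G_2\sqrt n,\,C\}/D$,

$$\frac1{2\lambda}\sum_{s\le n}\|g_s\|^2\le G_2D\sqrt n+CD\ell.$$

*Regret.* Proposition 2.5 holds conditionally on each dataset, and therefore unconditionally.

On the intersection of these events, Lemma 2.1 gives, for all $t\le n$,

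$$t\,(F(w_t)-F^*)\lesssim G_2D\sqrt{n\ell}+\frac{CDL^2\bar d}{\varepsilon}+\frac{nDG_k^k}{C^{k-1}}.$$

For our choice of $C$, each of the last two terms equals $nG_kD\big(L^2\bar d/(n\varepsilon)\big)^{1-1/k}$. ∎

*Proof of Corollary 3.2.* Changing one record changes each $\phi_t$ by at most $2G/n$ at every point, so Proposition 2.4 applies. Let $w^*$ minimize $\widehat F$. Apply Proposition 2.5, and then Lemma 2.1 to $\widehat F$ with $h_t=g_t$. Use $\sum_s\|g_s\|^2/(2\lambda)\le GD\sqrt T/2$ and divide by $T$. ∎

## D Deferred Proofs for Section 4

We use the following estimate [DS01]. Let $\Gamma$ be an $m\times d$ standard Gaussian matrix with $m\le d$. With probability at least $1-2e^{-t^2/2}$,

$$\sqrt d-\sqrt m-t\le s_{\min}(\Gamma)\le s_{\max}(\Gamma)\le\sqrt d+\sqrt m+t.\tag{9}$$

Normalizing the rows of $\Gamma$ gives independent uniform unit vectors $a_1,\dots,a_m$. Each row of $\Gamma$ has norm at most $s_{\max}(\Gamma)$.

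### D.1 Proof of Theorem 4.2

Rescale so that $\mathcal W=\mathbb B(1)$ and $G=1$. Fix an integer $1\le m\le d/16$ and a number $\rho\in(0,1]$. Draw $a=(a_1,\dots,a_m)$ as above, and let

$$\varphi_a(w)=\max_{j\le m}\langle a_j,w\rangle.$$

The oracle for $\varphi_a$ returns $a_j$ for the least maximizing index $j$. A record is the loss $\varphi_a$ with probability $\rho$, and the zero loss otherwise. Thus $F=\rho\varphi_a$.

**Step 1: The optimal value.** Apply (9) with $t=\sqrt d/4$. With probability at least $3/4$, we have $\|\sum_j\beta_ja_j\|\ge\|\beta\|/3$ for all $\beta\in\mathbb R^m$. By the minimax theorem,

$$\min_{\mathcal W}\varphi_a=-\min_{\beta}\Big\|\sum_j\beta_ja_j\Big\|,$$

where $\beta$ ranges over the probability simplex. This value is never positive, and $\|\beta\|\ge1/\sqrt m$. Hence

$$\mathbb E\min_{\mathcal W}\varphi_a\le-\frac1{4\sqrt m}.\tag{10}$$

**Step 2: An enlarged transcript.** We construct a random variable $\mathcal T$ that contains the seed and all messages and has two properties:

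- (i) $a_1,\dots,a_m$ are independent given $\mathcal T$;
- (ii) $I(a;\mathcal T)\le6\rho n\varepsilon\log d$.

First reveal the seed and the set $U$ of records equal to $\varphi_a$. Both are independent of $a$. We maintain the invariant that, given everything revealed so far, $a$ has a product density with respect to its prior.

In round $t$, the input to $M_t$ is determined by $U$, $w_t$ and the single unit vector $x$ returned by the oracle for $\varphi_a$. Write $M(x)$ for the law of the message, and let $\eta=\sum_{i\in U}\varepsilon_{t,i}$. Group privacy gives $M(x)\le e^\eta M(x')$ for all unit vectors $x,x'$.

If $\eta=0$, the message carries no information. Otherwise fix a unit vector $x_0$ and write

$$M(x)=e^{-\eta}M(x_0)+(1-e^{-\eta})N(x).$$

Here $N(x)$ is a probability measure, and $N(x)\le(1+e^\eta)M(x_0)$.

To generate the message, toss a coin with heads probability $1-e^{-\eta}$ and reveal it. On tails, draw the message from $M(x_0)$. On heads, identify the maximizing index $j^*$ by the search below, and draw the message from $N(a_{j^*})$. Given $j^*$, this draw multiplies the posterior density by a function of $a_{j^*}$ alone. It contributes mutual information at most $\log(1+e^\eta)\le\eta+1$.

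*The search.* If $w_t=0$, then $j^*=1$. Otherwise the variables $\langle a_j,w_t\rangle$ are conditionally independent and have no atoms. Start with $J=[m]$, and repeat the following phase until $|J|=1$:

1. Choose a threshold $c$ such that $\max_{j\in J}\langle a_j,w_t\rangle\le c$ has conditional probability $1/2$.
2. Reveal $J'=\{j\in J:\langle a_j,w_t\rangle>c\}$.
3. If $J'$ is nonempty, replace $J$ by $J'$.

The set $J$ always contains $j^*$. Each phase reveals events that concern one vector each, so the invariant is preserved.

Let $p_j$ be the conditional probability that $j\in J'$. Since $\prod_j(1-p_j)=1/2$, we have $1/2\le\sum_jp_j\le\log2$. A phase ends the search with probability

$$\frac12\sum_j\frac{p_j}{1-p_j}\ge\frac14.$$

Its conditional entropy is at most $\sum_jp_j\log(e/p_j)\le\log(em)\le\log d$. The entire search therefore has conditional entropy at most $4\log d$.

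Given the past, round $t$ contributes mutual information at most

$$(1-e^{-\eta})(4\log d+\eta+1)\le6\eta\log d.$$

The values of $\eta$ sum to at most $|U|\varepsilon$, and $\mathbb E|U|=\rho n$. The chain rule gives (ii), and the invariant gives (i).

**Step 3: The output cannot find the sum.** Let $\mu_j=\mathbb E[a_j\mid\mathcal T]$. A uniform unit vector satisfies $\mathbb Ee^{\langle\theta,a_j\rangle}\le e^{\|\theta\|^2/(2d)}$. Applying the Donsker–Varadhan inequality to the posterior, with $\theta=d\mu_j$, gives

$$\mathbb E\|\mu_j\|^2\le\frac2d\,I(a_j;\mathcal T).$$

By (i), $\mathbb E\langle\mu_i,\mu_j\rangle=\mathbb E\langle a_i,a_j\rangle=0$ for $i\ne j$. Since the $a_j$ are independent, $\sum_jI(a_j;\mathcal T)\le I(a;\mathcal T)$. The output is a function of $\mathcal T$, so

$$\mathbb E\,\varphi_a(\widehat w)\ge\mathbb E\Big\langle\frac1m\sum_j\mu_j,\widehat w\Big\rangle\ge-\frac1m\sqrt{\frac{2I(a;\mathcal T)}d}.\tag{11}$$

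**Step 4: Parameters.** Let

$$\kappa=\frac{768\,n\varepsilon\log d}{d},\qquad m=\min\{\lceil\kappa\rceil,\lfloor d/16\rfloor\},\qquad \rho=\min\{1,m/\kappa\}.$$

By (ii), $I(a;\mathcal T)\le md/128$. By (10) and (11), the excess risk averaged over $a$ is at least

$$\frac{\rho}{8\sqrt m}\gtrsim\min\Big\{1,\ \kappa^{-1/2},\ \frac{\sqrt d}{\kappa}\Big\}.$$

Some fixed $a$ attains at least this average. ∎

### D.2 Proof of Theorem 4.3

**Part 1.** Let

$$m=\lfloor(7200\alpha)^{-2}\rfloor,\qquad \beta=\frac1{8\sqrt m},\qquad d'=\lceil d/2\rceil.$$

Then $\alpha\le\beta/900$ and $d\ge c_1m^2$. Draw a $d'\times d$ matrix $A$ with independent $N(0,1/d)$ entries, and independent uniform unit vectors $a_1,\dots,a_m$. Let every record be

$$K=\{w:\ \|Aw\|\le\beta/300\ \text{ and }\ \langle a_j,w\rangle\ge\beta\text{ for all }j\le m\}.$$

If the norm constraint fails, the oracle returns $A^\top Aw$, normalized. Otherwise it returns $-a_j$ for the least violated $j$, or $0$ if there is none.

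*The set contains a ball.* Apply (9) to $\sqrt d\,A$, to $\Gamma$, and to the restriction of $\Gamma$ to $\ker A$, with $t=\sqrt d/20$. For large $c_1$, two facts hold together with probability at least $0.9$. First, $\|A\|\le3$. Second, the map $w\mapsto(\langle a_j,w\rangle)_j$ from $\ker A$ to $\mathbb R^m$ has all $m$ singular values at least $1/2$.

In that case, some $w^*\in\ker A$ has $\langle a_j,w^*\rangle=2\beta$ for all $j$ and $\|w^*\|\le4\beta\sqrt m=1/2$. The ball of radius $\alpha$ about $w^*$ lies in $K\cap\mathbb B(1)$. So the algorithm outputs a point of $K$ with overall probability at least $0.6$.

*Success forces independent queries.* Treat the output as the last query. Let $x_j$ be the first query that satisfies the norm constraint and the first $j$ linear constraints. On success, all of $x_1,\dots,x_m$ exist.

For $j\ge2$, the answers received before $x_{j-1}$ is chosen do not involve $a_j,\dots,a_m$. Hence the subspace $V_j=\mathrm{span}(x_1,\dots,x_{j-1})$ is independent of $a_j$. Here we set $V_j=\{0\}$ if $j=1$ or if $x_{j-1}$ does not exist.

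Let $P_j$ be the orthogonal projection onto $V_j$. For large $c_1$, we have $\mathbb E[\|P_ja_j\|\mid V_j]\le\sqrt{m/d}\le\beta/4$. Concentration on the sphere then gives

$$\Pr\big(\|P_ja_j\|>\beta/2\text{ for some }j\big)\le2m\,e^{-\Omega(d/m)}\le0.1.$$

Outside this event, on success,

$$\mathrm{dist}(x_j,V_j)\ge\langle a_j,(I-P_j)x_j\rangle\ge\beta-\|P_ja_j\|\ge\beta/2.$$

Let $\mathcal E_A$ be the event that the query list contains points $x_1,\dots,x_m$ such that, for every $j$,

$$\|Ax_j\|\le\beta/300\qquad\text{and}\qquad\mathrm{dist}\big(x_j,\mathrm{span}(x_1,\dots,x_{j-1})\big)\ge\beta/2.$$

We have shown that $\Pr(\mathcal E_A)\ge1/2$.

*These queries violate group privacy.* Run the algorithm instead on the dataset in which every set is $\mathbb R^d$. Its query list is now independent of $A$.

Fix an $m$-tuple that satisfies the distance conditions. Given $Ax_1,\dots,Ax_{j-1}$, the vector $Ax_j$ is Gaussian with covariance at least $\frac{\beta^2}{4d}I$. The unit ball of $\mathbb R^{d'}$ has volume at most $(2\pi e/d')^{d'/2}$. Bounding the Gaussian density by its maximum, the conditional probability that $\|Ax_j\|\le\beta/300$ is at most

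$$\Big(\frac{4ed}{300^2d'}\Big)^{d'/2}\le e^{-4d'}\le e^{-2d}.$$

The list contains at most $e^{dm}$ tuples. So in this run, $\mathcal E_A$ has probability at most $e^{-dm}$.

Apply group privacy for each fixed $(A,a)$ and then average. This gives $1/2\le e^{n\varepsilon-dm}$, and hence $n\varepsilon\ge dm-\log2\gtrsim d/\alpha^2$.

**Parts 2 and 3.** Fix an $(\alpha/2)$-net $\mathcal N\subset\mathbb B(1)$ with $|\mathcal N|\le(6/\alpha)^d$. Let $T=\lceil800/\alpha^2\rceil$. Run projected gradient descent on $\mathbb B(1)$ from the origin, with step size $1/\sqrt{2T}$.

In round $t$, query the net point $\widetilde w_t$ nearest to the iterate $w_t$. Use as the gradient the average answer $\bar s_t$ plus independent mean-zero noise of second moment at most $1$. Output $\widetilde w_t$ for a uniformly random $t$.

Let $w^*$ be the center of the common ball. A nonzero answer $s$ satisfies $\langle s,\widetilde w_t-w^*-\alpha s\rangle\ge0$, so $\langle s,w_t-w^*\rangle\ge\alpha/2$. Let $\zeta_t$ be the fraction of sets that miss $\widetilde w_t$. The standard regret bound gives

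$$\frac\alpha2\,\mathbb E\sum_t\zeta_t\le\mathbb E\sum_t\langle\bar s_t,w_t-w^*\rangle\le\sqrt{2T}.$$

So the output misses an expected fraction at most $0.1$ of the sets. By Markov's inequality, it succeeds with probability at least $0.8$.

For Part 2, use noise with density proportional to $\exp(-n\varepsilon\|x\|/(2T))$. By basic composition, the whole run is $\varepsilon$-DP. The second moment of the noise is at most $1$ once $n\ge3dT/\varepsilon$.

For Part 3, use $N(0,I/d)$ noise and put $\delta_0=\varepsilon/(10|\mathcal N|)$. By Gaussian composition [BS16], the output is $(\varepsilon,\delta_0)$-DP once $n$ is a large enough constant times

$$\frac{\sqrt{dT\log(1/\delta_0)}}{\varepsilon}=\widetilde O\Big(\frac d{\alpha\varepsilon}\Big).$$

Now use the standard mixing step for finite ranges (compare [LWMW25]): with probability $0.1$, replace the output by a uniform point of $\mathcal N$. Since $\delta_0+0.1/|\mathcal N|\le e^\varepsilon\cdot0.1/|\mathcal N|$, the probability of each output changes by a factor of at most $e^\varepsilon$ between neighboring datasets. The success probability is at least $0.72$. ∎
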